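# EXACT TESTS OF LINEARITY FOR MEDIAN REGRESSION MODELS THAT ADAPT TO THE ERROR DISTRIBUTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how powerful a test of linearity of a conditional median can be if it must hold its level, in finite samples, for all independent errors with zero medians. Power is evaluated on a regular fixed design in $d$ dimensions, with iid errors whose density is positive and Lipschitz near the median. Against Hölder alternatives of order $s>d/2$, tests based on signs alone cannot improve on the rate $n^{-2s/(4s+d)}$. Other exact tests can.

If the error density has a singularity of order $\gamma\in(0,2)$, such as a jump ($\gamma=1$), a single exact test attains the rate $\max\{n^{-1/2},n^{-2s/[(2+\gamma)s+d]}\}$ whenever $s\ne d/(2-\gamma)$. The test does not use $s$, $\gamma$ or the error distribution, and it loses no logarithmic factor. The rate is optimal under a matching Hellinger condition.

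For smooth, positive error densities, exactness costs nothing at the detection threshold. For any prescribed class of alternatives that is bounded in $\ell^4$ or in a Hölder norm of order $s>d/2$, an exact test attains the threshold of an oracle that knows the density.

## 1. INTRODUCTION

This paper studies the power that is available for checking a linear median regression when the null hypothesis restricts only the medians of independent errors. The model is

$$Y_i=m(Z_i)+\varepsilon_i,\qquad i=1,\dots,n, \tag{1.1}$$

where the $Z_i\in[0,1]^d$ are non-stochastic and the $\varepsilon_i$ are independent with $P(\varepsilon_i\le0)=1/2$. Put $X_i=(1,Z_i')'$. The null hypothesis, $H_0$, is that $m(Z_i)=X_i'\beta$ for some $\beta$ and all $i$. We call a test *exact* if its rejection probability is at most $\alpha$ for every $n$, every $\beta$ and all such errors, identically distributed or not.

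Horowitz and Spokoiny (2002) (hereinafter HS) test $H_0$ by smoothing the signs of least absolute deviations residuals at many bandwidths. Their test has asymptotically correct level under heteroskedasticity of unknown form. Its rate against alternatives of unknown smoothness $s$ is $(n^{-1}\sqrt{\log\log n})^{2s/(4s+d)}$, which is the optimal adaptive rate under Gaussian noise (Spokoiny 1996). Other tests of $H_0$ are given by Zheng (1998), He and Zhu (2003), and Maistre, Lavergne and Patilea (2017).

Because $H_0$ restricts only the signs of the errors, it is natural to suppose that the magnitudes of the residuals are of no use to an exact test. We show that they can change the rate of testing. The magnitudes indicate where the model fails, and the signs then confirm the failure. There are two main results. Both concern power under iid errors on a regular design, while the level is maintained over all of $H_0$.

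The first result gives the optimal rate when the error density behaves like $|y-y_0|^{\gamma-1}$ near a point $y_0\neq0$, or jumps there. For $s>d/2$ and $s\neq d/(2-\gamma)$, our test attains

$$r_n^*=\max\left\{n^{-1/2},\;n^{-2s/[(2+\gamma)s+d]}\right\}. \tag{1.2}$$

No exact test does better if the squared Hellinger distance between the density and its shift by $t$ is $O(|t|^\gamma)$. The rate (1.2) is polynomially faster than that of HS, and adaptation costs no factor of $\log\log n$. For example, with one covariate and uniform or exponential errors, the test attains the parametric rate uniformly over a ball of twice differentiable alternatives. This does not conflict with the classical lower bound, which is a worst case over error distributions.

The second result concerns smooth, positive densities $f$ with Fisher information $I(f)$. The efficiency of signs is then at most $4f(0)^2/I(f)$, which is $2/\pi$ for normal errors. We show that an exact test can nevertheless attain the sharp consistency threshold of an oracle that knows $f$ and $\beta$. This holds for every prescribed class of alternatives that is bounded in $\ell^4$ or in a Hölder norm of order $s>d/2$. The test depends on the class but not on $f$.

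Several ingredients are taken from earlier work. Exact inference by minimizing a sign statistic over the parameter is used by Coudin and Dufour (2009) and Chernozhukov, Hansen and Jansson (2009). Learning a direction on one subsample and testing it on another is used by Dufour and Taamouti (2010) and Lundborg et al. (2024). The classification of singularities follows Ibragimov and Has'minskii (1981). Jirak, Meister and Reiss (2014) obtain fast rates of estimation with one-sided errors. Reiss and Wahl (2019) study testing in a boundary model, where the one-sided structure is part of the null hypothesis. To our knowledge, (1.2) is new.

The work closest to the second result is Rohde (2008). Her signed-rank test requires symmetric errors and has efficiency at least $3/\pi$ at the normal against sup-norm alternatives. She leaves open whether optimal tests exist for general densities, and she anticipates a considerable loss from multiscale sign tests when only the median is restricted. Arias-Castro et al. (2018) show that permutation scans lose no first-order power when the null observations are iid. Fisher information also governs detection in spiked matrix models (Lesieur, Krzakala and Zdeborová 2015; Perry et al. 2018) and for low-degree algorithms (Kunisky 2024).

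Section 2 defines the tests, and Section 3 states their properties. Section 4 gives examples, and Section 5 concludes. Section 6 contains the proofs.

## 2. THE TESTS

Section 2.1 defines the statistic that attains (1.2). Section 2.2 augments it for use against a prescribed class of alternatives. Section 2.3 gives the critical value. Throughout, $\|\cdot\|$ is the Euclidean norm and $\|\cdot\|_\infty$ is the maximum norm. Ties in optimization problems are broken by a fixed rule.

### 2.1 The Test Statistic

For $b\in\mathbb R^{d+1}$, let $\xi_i(b)=1$ if $Y_i>X_i'b$ and $\xi_i(b)=-1$ otherwise. Let $n_Q$ be the number of design points in a cube $Q$. Define

$$U(b)=n^{-1/2}\Big\|\sum_iX_i\xi_i(b)\Big\|_\infty,\qquad V(b)=\max_Q\,n_Q^{-1/2}\Big|\sum_{Z_i\in Q}\xi_i(b)\Big|-\sqrt{2\log(4n)},$$

where $Q$ runs over the dyadic cubes that have volume at least $1/n$ and $n_Q>0$. The statistic $U$ locates $\beta$, and $V$ detects large departures from linearity.

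Small departures are detected by a weighted sum of signs. To obtain the weights, round each coordinate of $b$ down to a multiple of $n^{-1/2}$ and call the result $\bar b$. Put $e_i=Y_i-X_i'\bar b$. Let

$$K(y)=(1-y^2)_+^3,\qquad \mathcal G=n^{-2}\mathbb Z\cap[-n,n],\qquad \tau_*=\exp(-\sqrt{\log n}).$$

1. *Split the sample.* Assign the observations independently and with equal probabilities to sets $A_1,A_2,A_3$. The same split is used for all $b$.

2. *Form candidates from $A_1$.* For $a,\kappa,\tau\in\mathcal G$ with $\tau>0$, put
$$\zeta_i=1(i\in A_1)\{K[(e_i-a)/\tau]-\kappa\}.$$
Let $\Pi$ be the orthogonal projection in $\mathbb R^n$ onto the piecewise polynomials of a given degree on the dyadic cubes of side $h$. Allow every degree up to $n$ and every dyadic $h\in[1/n,1]$. The candidates are the zero vector and all vectors $v=\pm\Pi\zeta/\|\Pi\zeta\|$ that satisfy $\|v\|_\infty\le\tau_*^2$.

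3. *Select a candidate on $A_2$.* Put $\psi_a(y)=K[(y-a)/\tau_*]$. Let $\hat P_a$ and $\hat D_a$ be the averages of $\psi_a(e_i)$ and $\psi_a'(e_i)$ over $A_1$. Let $\hat a$ maximize $\hat D_a^2/(\hat P_a+\tau_*^2)$ over $\mathcal G$. Let $\hat v$ be the candidate that maximizes
$$\operatorname{sgn}(\hat D_{\hat a})\sum_{i\in A_2}(v_i-\bar v)\psi_{\hat a}(e_i), \tag{2.1}$$
where $\bar v$ is the average of $v_i$ over $A_2$.

4. *Test on $A_3$.* Put $w_i=\hat v_i1(i\in A_3)$ and $S_0(b)=\sum_iw_i\xi_i(b)$. If one of the three sets is empty, put $w=0$.

The test statistic is

$$T=\inf_b\max\{U(b),V(b),S_0(b)\}.$$

The HS statistic is a quadratic form in signs. Steps 2 and 4 replace one of its two sign factors with a function of the residual that is concentrated near the singularity. Step 3 removes the need for a multiplicity correction.

### 2.2 A Statistic for a Prescribed Class of Alternatives

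Let $\Theta_n\subset\mathbb R^n$ be a set of departures from linearity. Fix $C_\theta\ge1$ and put $\Theta_n'=\{\theta\in\Theta_n:\sum_i\theta_i^4\le C_\theta\}$. The additional weights predict the departure at observation $i$ from grouped versions of the earlier residuals.

Let $k=1,2,\dots$ enumerate all finite lists of rationals $a_1<\dots<a_J$ and $0<\lambda_1<\lambda_2$. Fix $k$, and put $a_0=-\infty$ and $a_{J+1}=\infty$. Define $z_i=j$ if $e_i\in(a_{j-1},a_j]$. Let $\hat G(\bar b)\in[0,1]^{2J}$ list the values of the empirical distribution function of the $e_i$ at the points $a_j$ and $a_j+n^{-1/4}$, $j=1,\dots,J$.

Let $G=(G_j,G_j^+)_{j\le J}$ be a point of the grid $(n^{-1/2}\mathbb Z\cap[0,1])^{2J}$. Put

$$p_j=G_j-G_{j-1},\qquad \varphi_j=n^{1/4}(G_j^+-G_j),\qquad q_j=\varphi_{j-1}-\varphi_j,$$

with $G_0=\varphi_0=\varphi_{J+1}=0$ and $G_{J+1}=1$. If some $p_j\le0$, or if $\Theta_n'$ is empty, the weights are zero. Otherwise define

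$$W_t(j)=p_je^{tq_j/p_j}\Big/\sum_lp_le^{tq_l/p_l}. \tag{2.2}$$

Let $\Gamma$ be a finite subset of $\{\lambda\theta:\lambda_1\le\lambda\le\lambda_2,\ \theta\in\Theta_n'\}$ that comes within distance 1 of every point of that set. In the *working model*, $\vartheta$ is drawn from a prior $\pi$ on $\Gamma$, and the $z_i$ are conditionally independent with laws $W_{\vartheta_i}$. Define

$$\mu_i=E_\pi(\vartheta_i\mid z_1,\dots,z_{i-1}),\qquad w_i=3^{-1/2}\mu_i\Big(1+\sum_{l\le i}\mu_l^2\Big)^{-2/3}. \tag{2.3}$$

Then $\sum_iw_i^2\le\frac13\int_0^\infty(1+x)^{-4/3}dx=1$. Choose $\pi$ to minimize $\max_{\vartheta\in\Gamma}\mathcal R(\vartheta,\pi)$, where

$$\mathcal R(\vartheta,\pi)=E_\vartheta\Big[\Big\{1+\Big(\sum_iw_i\vartheta_i\Big)_+\Big\}^{-1}\Big]$$

is computed in the working model. This function is continuous in $\pi$, so the minimum is attained. Denote the resulting weights by $w_i(G,\bar b)$, and set

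$$S_k(b)=\min_G\max\Big\{\sum_iw_i(G,\bar b)\xi_i(b),\ \sqrt n\,\|\hat G(\bar b)-G\|_\infty-J\Big\}-k,$$

$$T_\Theta=\inf_b\max\Big\{U(b),V(b),\sup_{k\ge0}S_k(b)\Big\}.$$

The minimization over $G$ adapts the device of Berger and Boos (1994), and the use of grids follows Le Cam (1986). The statistic $T_\Theta$ serves to establish what is attainable. We do not propose it as a practical algorithm.

### 2.3 The Critical Value

Both tests reject $H_0$ when their statistic exceeds

$$t_\alpha=\{2\log[(2d+8)/\alpha]\}^{1/2}.$$

## 3. THE MAIN RESULTS

Section 3.1 lists the conditions used in the power calculations. Section 3.2 treats the level of the tests. Sections 3.3 and 3.4 treat singular and smooth error densities, respectively. The level $\alpha\in(0,1)$ is fixed but arbitrary.

### 3.1 Assumptions

**Assumption 1** (Design): *There are positive constants $C_1,C_2$ such that every cube $Q\subset[0,1]^d$ of volume $|Q|\ge(\log n)^2/n$ satisfies $C_1n|Q|\le n_Q\le C_2n|Q|$.*

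**Assumption 2** (Errors): *The $\varepsilon_i$ are iid with a distribution function $F$ that does not depend on $n$, and $F(0)=1/2$. In a neighborhood of 0, $F$ has a positive, Lipschitz density $f$.*

Assumption 1 holds with probability tending to 1 if the $Z_i$ are sampled from a density that is bounded above and away from zero on the unit cube.

We say that $F$ has a *singularity of order* $\gamma\in(0,2)$ if, near some $y_0\ne0$, it has a density

$$f(y_0+y)=\ell(y)|y|^{\gamma-1}$$

with the following properties. The function $\ell$ is continuously differentiable for $y\ne0$, and $y\ell'(y)$ is bounded. The limits $\ell(0+)$ and $\ell(0-)$ exist and are finite. They are not both zero, and they are unequal if $\gamma=1$.

We say that $F$ is *regular* if it has a density $f>0$ on $\mathbb R$ with weak derivatives $(f^{1/2})''\in L^2$ and $(f^{1/4})'\in L^4$. Then $f^{1/2}$ lies in the Sobolev space $H^2(\mathbb R)$. Hence $f$ and $f'$ are bounded, and $I(f)=\int f'^2/f$ is finite.

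Let $\mathcal H(s,L)$ be the ball of radius $L$ in the usual Hölder space of order $s$ on $[0,1]^d$, with derivatives taken up to order $\lceil s\rceil-1$. For any $m$, write $m(Z_i)=X_i'\beta+\theta_i$ with $\sum_iX_i\theta_i=0$. We call $\theta$ the *residual vector* of $m$. As in HS, the distance from $m$ to the linear model is $\rho(m)=n^{-1/2}\|\theta\|$. Define

$$B(s,L,r)=\{m:\ m\text{ is a linear function plus an element of }\mathcal H(s,L),\ \rho(m)\ge r\}.$$

### 3.2 Behavior under the Null Hypothesis

The first theorem requires neither assumption.

**Theorem 1:** *Let $H_0$ hold in (1.1). For every $n$, every design and every $\Theta_n$,*
$$P(T>t_\alpha)\le P(T_\Theta>t_\alpha)\le\alpha .$$

### 3.3 The Optimal Rate under a Singular Error Density

**Theorem 2:** *Let Assumptions 1 and 2 hold, and let $F$ have a singularity of order $\gamma$. Let $L>0$, $s>d/2$ and $s\ne d/(2-\gamma)$. If $r_n/r_n^*\to\infty$, then*
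$$\lim_{n\to\infty}\ \inf_{m\in B(s,L,r_n)}P(T>t_\alpha)=1 .$$

When $s=d/(2-\gamma)$, applying the theorem with a slightly smaller $s$ gives the rate $n^{-1/2+\nu}$ for every $\nu>0$. We have not determined the exact rate at this one value of $s$.

The next theorem shows that $r_n^*$ cannot be improved and that signs alone do not attain it.

**Theorem 3:** *Let Assumptions 1 and 2 hold, and let $L>0$ and $s>d/2$.*

*(a) Suppose that $F$ has a density such that, for some $\gamma\in(0,2]$, some $C$ and all $|t|\le1$,*
$$\int\big[f^{1/2}(y-t)-f^{1/2}(y)\big]^2dy\le C|t|^\gamma. \tag{3.1}$$
*If $r_n/r_n^*\to0$, then every sequence of exact tests, even one that depends on $F$, $s$ and $L$, satisfies*
$$\limsup_{n\to\infty}\ \inf_{m\in B(s,L,r_n)}P(H_0\text{ is rejected})\le\alpha. \tag{3.2}$$

*(b) Fix $\beta$, and let $r_n=o(n^{-2s/(4s+d)})$. Then (3.2) holds for all exact tests that use only $\xi_1(\beta),\dots,\xi_n(\beta)$. It holds even if the alternatives are restricted to $m(z)=(1,z')\beta+g(z)$ with $g\in\mathcal H(s,L)$.*

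### 3.4 The Sharp Threshold under a Regular Error Density

**Assumption 3** (Alternatives): *The sets $\Theta_n$ are non-empty, and every $\theta\in\Theta_n$ satisfies $\sum_iX_i\theta_i=0$. There are fixed $s>d/2$ and $L$ such that each $\theta\in\Theta_n$ either satisfies $\sum_i\theta_i^4\le C_\theta$ or is the residual vector of a function in $\mathcal H(s,L)$.*

Call a sequence of testing problems *solvable* if there are tests whose size and largest type II error probability both tend to zero. Let $\lambda_0\in[0,\infty]$ be the infimum of those $\lambda>0$ for which testing $N(0,I_n)$ against $\{N(\lambda\theta,I_n):\theta\in\Theta_n\}$ is solvable. Consider the alternatives

$$Y_i=X_i'\beta+\lambda\theta_i+\varepsilon_i,\qquad\theta\in\Theta_n. \tag{3.3}$$

**Theorem 4:** *Let Assumptions 1–3 hold, let $F$ be regular, and fix $\lambda>0$.*

*(a) If $\lambda^2I(f)>\lambda_0^2$, then $P(T_\Theta>t_\alpha)\to1$ under (3.3), uniformly over $\beta$ and $\theta\in\Theta_n$.*

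*(b) If $\lambda^2I(f)<\lambda_0^2$, then testing $\theta=0$ against (3.3) is not solvable, even when $f$ and $\beta$ are known.*

*(c) If $4f(0)^2\lambda^2<\lambda_0^2$, then that problem is not solvable by tests that use only $\xi_1(\beta),\dots,\xi_n(\beta)$.*

Theorem 4 concerns the threshold for consistency. It makes no claim about Pitman efficiency. The reason that the loss from signs disappears is as follows. Above the oracle's threshold, the squared predictions $\mu_i^2$ in (2.3) have a divergent sum. Checking the predictions by signs loses only a constant factor of this sum, so the sum still diverges.

## 4. EXAMPLES

Section 4.1 illustrates Theorems 2 and 3, and Section 4.2 illustrates Theorem 4. All error distributions are shifted to have median zero.

### 4.1 Singular Errors

The uniform, exponential, Pareto and truncated normal distributions have singularities of order 1. Gamma and Weibull distributions with shape $\gamma<2$ have singularities of order $\gamma$. All of these satisfy (3.1). The region within $2|t|$ of a singular point contributes $O(|t|^\gamma)$ to the integral. The remainder contributes at most a constant times $t^2(1+\int_{|t|}^1y^{\gamma-3}dy)$.

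For $d=1$ and $s=2$, the setting of the example in HS, the results are as follows.

| Error distribution | Lower bound for tests using signs alone | Optimal rate for exact tests |
|---|---|---|
| Uniform, exponential, Pareto, truncated normal | $n^{-4/9}$ | $n^{-1/2}$ |
| Gamma or Weibull, shape $\gamma<3/2$ | $n^{-4/9}$ | $n^{-1/2}$ |
| Gamma or Weibull, shape $3/2<\gamma<2$ | $n^{-4/9}$ | $n^{-4/(5+2\gamma)}$ |

Exactness can have a polynomial cost with singular errors. An oracle that knows $\beta$ and a uniform error distribution can reject whenever a residual leaves the support. This test is consistent over $B(s,L,r_n)$ if $\sqrt n\,r_n\to\infty$. For $d/2<s<d$, Theorem 3 confines exact tests to the slower rate $n^{-2s/(3s+d)}$.

### 4.2 Regular Errors

The following proposition shows that Theorem 4 identifies a non-degenerate threshold in the adaptive problem of HS.

**Proposition 1:** *Let Assumption 1 hold, and let $d/2<s_0<s_1<\infty$. Let $\Theta_n$ consist of the residual vectors of all $g$ such that, for some $s\in[s_0,s_1]$,*
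$$g\in\mathcal H(s,1)\quad\text{and}\quad\rho(g)\ge\rho_n(s)\equiv(n^{-1}\sqrt{\log\log n})^{2s/(4s+d)}.$$
*Then Assumption 3 holds and $0<\lambda_0<\infty$.*

Thus the critical amplitude for exact tests is $\lambda_0/\sqrt{I(f)}$, whereas tests that use only signs need at least $\lambda_0/[2f(0)]$. The ratio of the second to the first is $\sqrt{\pi/2}\approx1.25$ for normal errors. It is $1/\log2\approx1.44$ for the extreme value errors in the experiments of HS.

The size restriction in Assumption 3 cannot simply be dropped. Let $t\to0$ with $nt^4\to\infty$. Let $\Theta_n$ consist of those residual vectors of $t\omega$, $\omega\in\{-1,1\}^n$, whose squared norm is at least $nt^2/2$. A chi-square test shows that $\lambda_0=0$. A uniformly distributed $\omega$ meets the norm condition with probability tending to 1. With normal errors, however, the variables $\lambda t\omega_i+\varepsilon_i$ are iid and symmetric, so they satisfy $H_0$. The minimum power of an exact test is therefore at most $\alpha+o(1)$.

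## 5. CONCLUSIONS

A test of a linear median can be exact under arbitrary heteroskedasticity and still exploit the shape of the error distribution. With singular errors, this improves the rate of testing by a power of $n$. With regular errors, it attains the oracle's consistency threshold. The power results are asymptotic and assume iid errors, and those for Hölder classes assume $s>d/2$. We have not investigated the numerical performance of the tests.

## 6. MATHEMATICAL APPENDIX

Assumptions 1 and 2 are in force from Section 6.2 onward. The letters $c$ and $C$ denote positive constants that do not depend on $n$ or on the alternative. All stochastic orders and limits are uniform over the alternatives under consideration.

Call weights *admissible* if two conditions hold. First, $\sum_iw_i^2\le1$. Second, given the sample split, the observations can be ordered so that each $w_i$ is a function of the preceding $Y$'s. For fixed $\bar b$ and $G$, the weights of Sections 2.1 and 2.2 are admissible.

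### 6.1 Proof of Theorem 1

Under $H_0$ the $\xi_i(\beta)$ are independent fair signs. For admissible weights, $\cosh x\le e^{x^2/2}$ and successive conditioning give $E\exp[x\sum w_i\xi_i(\beta)-x^2\sum w_i^2/2]\le1$. Hence

$$P\Big[\sum_iw_i\xi_i(\beta)>x\Big]\le e^{-x^2/2},\qquad x>0.$$

At most $2n$ cubes enter $V$. Union bounds therefore show that $\max\{U(\beta),V(\beta),S_0(\beta)\}$ exceeds $x$ with probability at most $(2d+4)e^{-x^2/2}$.

For $k\ge1$, choose a non-random grid point $G$ with $\|G-E\hat G(\bar\beta)\|_\infty\le n^{-1/2}$. Hoeffding's inequality gives

$$P[S_k(\beta)>x]\le e^{-(x+k)^2/2}+4Je^{-2(x+k+J-1)^2}\le5e^{-(x+k)^2/2}.$$

The sum over $k\ge1$ is less than $4e^{-x^2/2}$. Thus $P(T_\Theta>x)\le(2d+8)e^{-x^2/2}$. Finally, $T\le T_\Theta$. Q.E.D.

### 6.2 Properties of the Sign Statistics

Let $Q$ be a cube with $n|Q|\ge n^c$, and let $P$ be a polynomial of bounded degree. By Markov's inequality for derivatives of polynomials, $|P|\ge\frac12\sup_Q|P|$ on a subcube of comparable size. Assumption 1 then gives

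$$\sup_QP^2\le Cn_Q^{-1}\sum_{Z_i\in Q}P(Z_i)^2.$$

It follows that the eigenvalues of $\Sigma=n^{-1}\sum X_iX_i'$ are bounded away from zero. It also follows that the linear least squares projection is bounded in $\|\cdot\|_\infty$, as is $\Pi$ when its degree is bounded and $nh^d\ge n^c$. If the degree is $\lceil s\rceil$, and $u$ lists the values of a linear function plus an element of $\mathcal H(s,L)$, then

$$\max_i\Pi_{ii}\le C/(nh^d),\qquad\|u-\Pi u\|_\infty\le Ch^s. \tag{6.1}$$

The second bound uses Taylor's theorem on each cube.

**Lemma 1:** *Let $Y_i=X_i'\beta+\theta_i+\varepsilon_i$, where $\sum X_i\theta_i=0$ and $\sum\theta_i^4\le C$.*

*(a) For every $x$,*
$$\lim_{M\to\infty}\limsup_{n\to\infty}P\big[U(b)\le x\text{ for some }b\text{ with }\|b-\beta\|>Mn^{-1/2}\big]=0.$$

*(b) For fixed $M$ and any admissible weights,*
$$\sup_{\|b-\beta\|\le Mn^{-1/2}}\Big|\sum_iw_i\xi_i(b)-2f(0)\sum_iw_i\theta_i\Big|=O_p(1).$$

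Proof: Only a bounded number of the $\theta_i$ lie outside a given neighborhood of 0. Those indices contribute $o(1)$ to $U$ and $O(1)$ in (b). For the others,

$$E\xi_i(\beta)=2f(0)\theta_i+O(\theta_i^2).$$

For (b), the martingale $\sum w_i[\xi_i(\beta)-E\xi_i(\beta)]$ has variance at most 1, and $\sum|w_i|\theta_i^2\le C$. On the ball in question,

$$|\xi_i(b)-\xi_i(\beta)|\le2\cdot1(|\theta_i+\varepsilon_i|\le CMn^{-1/2}).$$

The indicator is independent of $w_i$ and has mean $O(n^{-1/2})$. Since $\sum|w_i|\le\sqrt n$, part (b) follows.

For (a), put $D(y)=n^{-1/2}\sum X_i\xi_i(\beta+n^{-1/2}y)$. Then $D(0)=O_p(1)$, because $\sum X_i\theta_i=0$ and $\sum\theta_i^2\le C\sqrt n$. For fixed $y$, the difference $D(y)-D(0)$ has mean $-2f(0)\Sigma y+o(1)$ and variance $o(1)$.

Moving $y$ by at most $\eta$ changes $D(y)$ by at most

$$Cn^{-1/2}\#\{i:|\theta_i+\varepsilon_i-n^{-1/2}X_i'y|\le C\eta n^{-1/2}\}\le C\eta+o_p(1).$$

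A finite covering argument therefore gives $D(y)=D(0)-2f(0)\Sigma y+o_p(1)$ uniformly over $\|y\|\le M$. The function $r\mapsto y'D(ry)$ is non-increasing. Hence, for $\|y\|=M$ and $r\ge1$,

$$\|D(ry)\|\ge-y'D(y)/M\ge cM-\|D(0)\|-o_p(1).$$

This proves (a). Q.E.D.

**Lemma 2:** *Fix $0<\nu<s/(2s+d)$. Let $m$ be a linear function plus an element of $\mathcal H(s,L)$, and let its residual vector satisfy $\|\theta\|_\infty\ge cn^{-\nu}$. Then $\inf_bV(b)\to\infty$ in probability.*

Proof: Fix $b$. Put $g_b(z)=m(z)-(1,z')b$, $M=\sup|g_b|$ and $M_1=\min(M,1)$. The linear projection is bounded in $\|\cdot\|_\infty$, so $M_1\ge cn^{-\nu}$.

On a cube of side $cM_1^{1/s}$ that contains a maximizer of $|g_b|$, the function $g_b$ is within $M/10$ of a polynomial of degree $\lceil s\rceil$. By Markov's inequality, there is a dyadic subcube $Q$ of comparable size on which $g_b$ has constant sign and $|g_b|\ge M/2$. Therefore

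$$n_Q^{-1/2}\Big|\sum_{Z_i\in Q}E\xi_i(b)\Big|\ge c\sqrt n\,M_1^{1+d/(2s)}\ge cn^{1/2-\nu(2s+d)/(2s)}.$$

The last expression is a positive power of $n$.

As $b$ varies, the vector $\xi(b)$ takes $O(n^{d+1})$ values. Symmetrization and the bounded differences inequality therefore give

$$\max_Q\sup_b\,n_Q^{-1/2}\Big|\sum_{Z_i\in Q}[\xi_i(b)-E\xi_i(b)]\Big|=O_p(\sqrt{\log n}).$$

The lemma follows. Q.E.D.

### 6.3 Proof of Theorem 2

The conditions of Theorem 2 hold in this section. Lemma 3 describes how a kernel placed near the singularity responds to a shift. Lemma 4 shows that a good candidate exists. Lemma 5 shows that step 3 selects one that is nearly as good.

**Lemma 3:** *For all large $n$ and all $\tau\in[n^{-1/2},c]$, there is an $a\in\mathcal G$ with the following property. Put $\Psi(u)=EK[(\varepsilon_1+u-a)/\tau]$ and $D=\Psi'(0)$. Then $|D|\ge c\tau^{\gamma-1}$ and, for $|u|\le c$,*
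$$|\Psi(u)-\Psi(0)-Du|\le C|Du|\min(1,|u|/\tau),\qquad\Psi(u)\le C\tau^\gamma(1+|u|/\tau).$$

Proof: We have $\Psi(u)=\tau^\gamma J_\tau[(y_0+u-a)/\tau]$, where

$$J_\tau(x)=\int K(y+x)\,\ell(\tau y)|y|^{\gamma-1}dy,\qquad|x|\le c/\tau .$$

Since $\gamma<2$, $J_\tau(x)\le C(1+|x|)$. Also $|J_\tau'|+|J_\tau''|\le C$. For $|x|\le2$, this follows by differentiating $K$. For $|x|>2$, integrate by parts once and use the bound $C|y|^{\gamma-2}$ for the derivative of $\ell(\tau y)|y|^{\gamma-1}$.

As $\tau\to0$, $J_\tau'$ converges pointwise to $J_0'$, where $J_0$ is defined with $\ell(0\pm)$ in place of $\ell(\tau y)$. As $x\to\pm\infty$,

$$|x|^{1-\gamma}J_0(x)\to\ell(0\mp)\int K.$$

The conditions on $\ell(0\pm)$ thus imply that $J_0$ is not constant. Fix $x^*$ with $J_0'(x^*)\ne0$, and take $a\in\mathcal G$ within $n^{-2}$ of $y_0-\tau x^*$. The assertions follow from the bounds on $J_\tau$ and its derivatives. Q.E.D.

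Fix $\nu$ with $1/4<\nu<s/(2s+d)$. In Lemmas 4 and 5, $m\in B(s,L,r_n)$ satisfies $\|\theta\|_\infty\le n^{-\nu}$, and $\bar b$ is a non-random point with $\|\bar b-\beta\|\le Cn^{-1/2}$. Write $e_i=u_i+\varepsilon_i$ and $t=n^{-1/2}\|u\|$. For large $n$,

$$\|u-\theta\|\le C,\quad t\ge r_n/2,\quad\|u\|_\infty\le n^{-1/4},\quad\sum u_i^4\le n^{-c},\quad\Big|\sum u_i\Big|\le C\sqrt n. \tag{6.2}$$

**Lemma 4:** *The maximum over the candidates of $\sum_{i\notin A_1}v_iu_i$ tends to infinity in probability.*

Proof: We first choose $h$ and $\tau$. Put

$$R(x)=\sum_iu_i^21(|u_i|>x),\qquad x_0=t/2,$$

so that $R(x_0)\ge\frac34nt^2$. Let $\delta>0$ be a small constant, and let $M$ be a constant that is large given $\delta$. Define

$$x_{j+1}=x_j^{\,d/[(2-\gamma)s]}\ \ \text{if }(2-\gamma)s>d,\qquad x_{j+1}=Mx_j\ \ \text{if }(2-\gamma)s<d.$$

In both cases the sequence increases past $\|u\|_\infty$. Let $j$ be the first index with $R(x_{j+1})\le\delta^2R(x_j)$. Then

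$$R(x_j)\ge\tfrac34\delta^{2j}nt^2,\qquad x_j\le n^{-1/4}.$$

Use the degree $\lceil s\rceil$. Choose a dyadic $h$ with $h^s\asymp x_j$ and $\|u-\Pi u\|_\infty\le x_j/2$. The bounds (6.1) apply, because $nh^d\ge cn^{1-d/(2s)}$. Let $\tau$ be the smallest point of $\mathcal G$ that exceeds $x_{j+1}\delta^{-j-1}$. Put

$$S=\|\Pi u\|,\qquad N=(h^{-d}\tau^{2-\gamma})^{1/2}.$$

If $|u_i|>x_j$, then $|(\Pi u)_i|\ge|u_i|/2$. Hence $S^2\ge R(x_j)/4$, and

$$\sum_iu_i^2\min(1,u_i^2/\tau^2)\le R(x_{j+1})+\delta^{2j+2}nt^2\le12\delta^2S^2. \tag{6.3}$$

We claim that

$$\tau\to0,\qquad S\to\infty,\qquad S^2/N\to\infty. \tag{6.4}$$

The definitions give

$$S^4/N^2\ge c\,\delta^{6j}n^2t^4x_j^{d/s}x_{j+1}^{\gamma-2}.$$

Suppose that $(2-\gamma)s>d$. Then $j$ is bounded, because $x_0\ge n^{-1/2}$ and $x_j\le n^{-1/4}$. Moreover, $x_{j+1}\to0$, $x_j^{d/s}x_{j+1}^{\gamma-2}=1$ and $nt^2\to\infty$. Thus (6.4) holds.

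Suppose that $(2-\gamma)s<d$. Take $M$ so large that $M^{d/s+\gamma-2}\ge\delta^{-6}$. Then

$$S^4/N^2\ge cn^2t^{2+\gamma+d/s}\to\infty.$$

Since $M^j\le n$, we have $\delta^{-j}\le n^\eta$ with $\eta=\log(1/\delta)/\log M$. This exponent can be made as small as desired. In the present case $nt^2$ exceeds a fixed positive power of $n$. Hence $S\to\infty$ and $\tau\le Cn^{\eta-1/4}\to0$. This proves (6.4).

Now take $a$, $\Psi$ and $D$ from Lemma 3. Let $\kappa$ be $\Psi(0)$ rounded down to $\mathcal G$. Write

$$\zeta=(D/3)(u+\Delta)+\tilde\zeta,\qquad\tilde\zeta=\zeta-E\zeta,$$

where the expectation includes the sample split. Rounding $\kappa$ contributes $o(1)$ to $\|\Delta\|$. By Lemma 3 and (6.3), $\|\Delta\|\le S/2$ if $\delta$ is small enough. The required size of $\delta$ depends only on the constants in Lemma 3.

The $\tilde\zeta_i$ are independent, with variances at most $C\tau^\gamma(1+|u_i|/\tau)$. We have $t\le2\tau$, and (6.1) gives $\|\Pi u\|_\infty\le C(nh^d)^{-1/2}S$. Therefore

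$$E\|\Pi\tilde\zeta\|^2\le Ch^{-d}\tau^\gamma\le CD^2N^2$$

and

$$E(\tilde\zeta'\Pi u)^2\le C\tau^\gamma\big(S^2+\|\Pi u\|_\infty S\|u\|/\tau\big)\le C\tau^\gamma h^{-d/2}S^2\le CD^2NS^2 .$$

By (6.4), the vector $v=\operatorname{sgn}(D)\Pi\zeta/\|\Pi\zeta\|$ satisfies

$$v'u\ge\frac{S^2[1/6-o_p(1)]}{S+O_p(N)}\to\infty .$$

It is a candidate, because $\|v\|_\infty^2\le\max_i\Pi_{ii}\le n^{-c}$.

Finally, put $\tilde u_i=[1(i\notin A_1)-2/3]u_i$. Then

$$\Big|\sum_{i\notin A_1}v_iu_i-\tfrac23v'u\Big|\le\|\Pi\tilde u\|,\qquad E\|\Pi\tilde u\|^2\le Ch^{-d}t^2\le Ct^{2-d/s}\to0.$$

Q.E.D.

**Lemma 5:** *The weights of Section 2.1 satisfy $\sum_iw_i\theta_i\to\infty$ in probability.*

Proof: Put $P_a=E\psi_a(\varepsilon_1)$ and $D_a=E\psi_a'(\varepsilon_1)$. Note that $\tau_*=n^{-o(1)}$. Hoeffding's inequality and (6.2) show that $\hat P_a-P_a$ and $\hat D_a-D_a$ are $O_p(n^{-1/5})$ uniformly over $\mathcal G$.

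By Lemma 3, the maximum of $D_a^2/(P_a+\tau_*^2)$ is at least $c\tau_*^{\gamma-2}$. Hence, with probability tending to 1,

$$(P_{\hat a}+\tau_*^2)/D_{\hat a}^2\le C\tau_*^{2-\gamma},\qquad|D_{\hat a}|\ge\tau_*,\qquad\operatorname{sgn}\hat D_{\hat a}=\operatorname{sgn}D_{\hat a}.$$

Condition on the split and on the data in $A_1$. Divide the criterion (2.1) by $|D_{\hat a}|$, which does not change its maximizer. The result is a sum of independent terms, each bounded by $2\tau_*$. Its variance is at most $C\tau_*^{2-\gamma}$, because $E\psi_{\hat a}(e_i)^2\le P_{\hat a}+\tau_*^2$. There are at most $n^C$ candidates. By Bernstein's inequality, the sum differs from its conditional mean by $o_p(1)$ uniformly over them.

Taylor's theorem gives $E\psi_a(e_i)=P_a+D_au_i+O(u_i^2/\tau_*^2)$. The conditional mean is therefore

$$\sum_{i\in A_2}(v_i-\bar v)u_i+O\Big[\tau_*^{-3}\Big(\sum u_i^4\Big)^{1/2}\Big]=\sum_{i\in A_2}v_iu_i+O_p(1).$$

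Here we used $|\bar v|\le|A_2|^{-1/2}$ and $\sum_{i\in A_2}u_i=O_p(\sqrt n)$.

Given $A_1$ and its data, the remaining indices fall in $A_2$ or $A_3$ by independent fair choices. Also $\sum v_i^2u_i^2\le n^{-1/2}$. By Hoeffding's inequality, the sums of $v_iu_i$ over $A_2$ and over $A_3$ both equal $\frac12\sum_{i\notin A_1}v_iu_i+o_p(1)$, uniformly over the candidates. Consequently

$$\sum_iw_iu_i\ge\tfrac12\max_v\sum_{i\notin A_1}v_iu_i-O_p(1).$$

Lemma 4 and $\|u-\theta\|\le C$ complete the proof. Q.E.D.

Proof of Theorem 2: If $\|\theta\|_\infty>n^{-\nu}$, apply Lemma 2. Otherwise Lemma 1 applies. On the event $T\le t_\alpha$, some $b$ has $U(b)\le t_\alpha+1$ and $S_0(b)\le t_\alpha+1$. By Lemma 1(a), this $b$ lies within $Mn^{-1/2}$ of $\beta$, except on an event whose limiting probability is arbitrarily small for large $M$. That ball contains a bounded number of values of $\bar b$. Apply Lemmas 5 and 1(b) to each of them. It follows that the infimum of $S_0(b)$ over the ball tends to infinity in probability. Q.E.D.

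### 6.4 Proof of Theorem 3

We use the random bump alternatives of Ingster (1993) and compare their mixture with a mixture of null distributions. Take $\beta=0$. Enlarging $r_n$ if necessary, assume that $r_n\ge n^{-1/2}/\log n$.

Let $\phi:[0,1]^d\to[0,1]$ be smooth. Let it equal 1 on the central cube of side $1/4$ and vanish outside the central cube of side $1/2$. Let $\phi_Q$ be its rescaled copy on a dyadic cube $Q$ of side $h$. Put

$$g_\omega=t\sum_Q\omega_Q\phi_Q,\qquad\omega_Q=\pm1.$$

For a suitable $h\asymp t^{1/s}$, every $g_\omega$ belongs to $\mathcal H(s,L)$. The least squares linear fit to $g_\omega$ has slope $O(t)$, so it varies by $o(t)$ on each cube. In each cube, $|g_\omega|=t$ at a fixed fraction of the design points and $g_\omega=0$ at another fixed fraction. Thus $\rho(g_\omega)\ge ct$, and the choice $t=Cr_n$ gives $g_\omega\in B(s,L,r_n)$.

Let the $\omega_Q$ be independent fair signs. Fix a cube $Q$. It contains $N\asymp nt^{d/s}$ points, and $Nt^2\to0$ under either part of the theorem. Let $\mathbb Q_\pm$ be the law of its observations when $\omega_Q=\pm1$.

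Obtain $\mathbb P_\pm$ from $\mathbb Q_\pm$ by rescaling each marginal law on $(-\infty,0]$ and on $(0,\infty)$, so that each half-line has mass $1/2$. These product measures satisfy $H_0$. With $\xi_i=\xi_i(0)$,

$$L_\pm\equiv\frac{d\mathbb Q_\pm}{d\mathbb P_\pm}=\prod_{Z_i\in Q}(1+\mu_i^\pm\xi_i),\qquad\mu_i^\pm=1-2F[\mp t\phi_Q(Z_i)].$$

Assumption 2 gives $|\mu_i^\pm|\le Ct$ and $|\mu_i^++\mu_i^-|\le Ct^2$. Let $\bar{\mathbb P}$ and $\bar{\mathbb Q}$ be the averages over the two signs, and put $\Delta=d(\mathbb P_+-\mathbb P_-)/d(\mathbb P_++\mathbb P_-)$. Then

$$\frac{d\bar{\mathbb Q}}{d\bar{\mathbb P}}-1=\Big(\frac{L_++L_-}2-1\Big)+\frac\Delta2(L_+-L_-). \tag{6.5}$$

Under $\bar{\mathbb P}$, the $\xi_i$ are independent fair signs, so their products are orthonormal. Expanding $L_\pm$ in these products gives

$$E\Big(\frac{L_++L_-}2-1\Big)^2\le CN^2t^4,\qquad E(L_+-L_-)^2\le CNt^2. \tag{6.6}$$

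The vector $\xi$ has the same law under $\mathbb P_+$ and $\mathbb P_-$. Let $p_\pm$ be their conditional densities given $\xi$. Then

$$E(\Delta^2\mid\xi)=\frac12\int\frac{(p_+-p_-)^2}{p_++p_-}\le\int(\sqrt{p_+}-\sqrt{p_-})^2\le CNt^\gamma .$$

For the last step, note that $p_+$ and $p_-$ are products and that squared Hellinger distance is subadditive over products. Each factor is a shift of $f$ conditioned on a half-line of probability at least $1/4$. Such conditioning increases the distance in (3.1) by at most a constant factor.

Also $|\Delta|\le1$, and $L_\pm$ are functions of $\xi$. It follows from (6.5) and (6.6) that

$$\chi^2(\bar{\mathbb Q}\,\|\,\bar{\mathbb P})\le CNt^2\min(1,Nt^\gamma).$$

The cubes are independent under both mixtures. The full chi-square divergence is therefore at most

$$\exp\big[C\min(nt^2,\;n^2t^{2+\gamma+d/s})\big]-1\to0.$$

An exact test rejects with probability at most $\alpha$ under the null mixture. This proves (a).

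For (b), the likelihood ratio of the signs in a cube is $(L_++L_-)/2$. By (6.6), the full divergence is at most $\exp(Cn^2t^{4+d/s})-1\to0$. Q.E.D.

### 6.5 Proof of Theorem 4

A *channel* is a family of densities $W_t$, indexed by $t$ in a fixed bounded interval that contains 0. For a finitely supported non-negative measure $\nu$, put

$$W_\nu=\int W_t\,d\nu(t),\qquad A_W(\nu)=\int\sqrt{W_\nu W_0},\qquad\nu_j=\int t^jd\nu(t).$$

For a measure $\pi$ on $\mathbb R^n$, define the affinity $A_W(\pi)$ in the same way from the densities $\prod_iW_{\vartheta_i}$. Say that $W$ has *information* $I_W$, with constant $C_0$, if $\int\sqrt{W_tW_0}\ge1/C_0$ for all $t$ and

$$\Big|\,\big\|\sqrt{W_\nu}-\sqrt{W_0}\big\|_{L^2}-\tfrac12\sqrt{I_W}\,|\nu_1|\,\Big|\le C_0\sqrt{\nu_4} \tag{6.7}$$

for all finitely supported probability measures $\nu$.

**Lemma 6:** *(a) If $F$ is regular, then the channel $f(\cdot-t)$ has information $I(f)$.*

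*(b) Let the alphabet be finite. If $W_t(j)=p_j+tq_j+O(t^2)$ and $W_t(j)\ge c$, then $W$ has information $\sum_jq_j^2/p_j$.*

Proof: Part (b) follows from

$$\sqrt{W_\nu(j)}=\sqrt{p_j}+\nu_1q_j/(2\sqrt{p_j})+O(\nu_2).$$

For (a), the lower bound on $\int\sqrt{W_tW_0}$ follows from positivity and continuity. Put $r_t=f^{1/2}(\cdot-t)$ and $q_t=f^{1/4}(\cdot-t)$. Let $E$ denote averaging over independent $t,t'\sim\nu$. Taylor's theorem gives

$$\|Er_t-r_0+\nu_1r_0'\|_{L^2}\le\tfrac12\|r_0''\|_{L^2}\,\nu_2,$$

and $\|r_0'\|_{L^2}=\frac12\sqrt{I(f)}$. By the Cauchy–Schwarz inequality, pointwise,

$$\operatorname{Var}(r_t)=\tfrac12E[(q_t-q_{t'})^2(q_t+q_{t'})^2]\le2[E(q_t-q_{t'})^4]^{1/2}(Er_t^2)^{1/2}.$$

Hence

$$0\le\sqrt{W_\nu}-Er_t\le2[E(q_t-q_{t'})^4]^{1/2}.$$

The right side has $L^2$ norm at most $8\|q_0'\|_{L^4}^2\sqrt{\nu_4}$. This proves (6.7). Q.E.D.

The next lemma replaces one coordinate at a time, as in the tensorization of the "less noisy" ordering of channels (Polyanskiy and Wu 2017).

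**Lemma 7:** *Let $W$ and $\tilde W$ be channels with constant $C_0$, and let $I_{\tilde W}\le(1-\eta)^2I_W$ for some $\eta\in(0,1)$. If $\pi$ is supported on $\{\sum\vartheta_i^4\le M\}$, then*
$$A_W(\pi)\le\exp(2C_0^4M/\eta)\,A_{\tilde W}(\pi).$$

Proof: Let $\nu$ be a probability measure. Let $H$ and $\tilde H$ be the $L^2$ distances in (6.7) for the two channels. Then $\tilde H\le(1-\eta)H+2C_0\sqrt{\nu_4}$, and convexity gives $\tilde H^2\le H^2+4C_0^2\nu_4/\eta$. Since $A_W(\nu)=1-H^2/2$,

$$A_W(\nu)^2\le A_{\tilde W}(\nu)^2+4C_0^2\nu_4/\eta .$$

Both sides are homogeneous of degree 1 in $\nu$, so this holds for every total mass. The triangle inequality in $\mathbb R^2$ shows that $A_{\tilde W}(\cdot)^2$ is superadditive. Moreover, $A_{\tilde W}(\delta_t)^2\ge C_0^{-2}$ for each point mass $\delta_t$. With $C'=4C_0^4/\eta$, we obtain

$$A_W(\nu)\le A_{\tilde W}[(1+C't^4)\nu]. \tag{6.8}$$

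Let $A^{(i)}$ be the affinity computed with channel $\tilde W$ in coordinates $1,\dots,i$, channel $W$ in the others, and the measure $\prod_{l\le i}(1+C'\vartheta_l^4)\pi$. In the integral that defines $A^{(i-1)}$, fix all outputs except the $i$th. The remaining integral is $A_W(\nu)$ times the square root of the null density of the fixed outputs. Here $\nu$ is the $i$th marginal of the current measure, weighted by the likelihood of the fixed outputs.

Applying (6.8) gives $A^{(i-1)}\le A^{(i)}$. Therefore

$$A_W(\pi)=A^{(0)}\le A^{(n)}\le e^{C'M/2}A_{\tilde W}(\pi).$$

Q.E.D.

The first part of the following proof is a finite-sample version of the predictable criteria for singularity of Kabanov, Liptser and Shiryaev (1977).

**Lemma 8:** *Fix $k$ in Section 2.2. Suppose that $p_j\ge c$, $|q_j|\le C$ and $I_W=\sum q_j^2/p_j\ge c$. Suppose also that $A_W(\pi)\to0$ uniformly over priors on $\Gamma$. Then $\min_\pi\max_{\vartheta\in\Gamma}\mathcal R(\vartheta,\pi)\to0$.*

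Proof: Work in the working model with an arbitrary prior $\pi$. Let $\Lambda$ be the likelihood ratio of the marginal law of $z$ to the law $\prod_ip_{z_i}$. Let $\chi_i^2$ be the chi-square divergence from $p$ of the conditional law of $z_i$ given the past. Since $W_t(j)=p_j+tq_j+O(t^2)$,

$$\chi_i^2\le C\mu_i^2+CE(\vartheta_i^4\mid z_1,\dots,z_{i-1}).$$

Now $E\Lambda^{-1/2}=A_W(\pi)$, so $\Lambda\to\infty$ in probability. Successive conditioning gives $E[\Lambda/\prod_i(1+\chi_i^2)]=1$. Hence $\sum\chi_i^2\to\infty$ in probability. Since $\sum\vartheta_i^4\le C$, it follows that $\sum\mu_i^2\to\infty$. By (2.3), $\sum w_i\mu_i\to\infty$ in probability.

Put $y_i=q_{z_i}/(p_{z_i}I_W)$. These variables are bounded. Since $\sum q_j=0$, we have $E(y_i\mid\vartheta)=\vartheta_i+O(\vartheta_i^2)$. Also $\sum|w_i|\vartheta_i^2\le C$.

Center $\sum w_iy_i$ in two ways: conditionally on $\vartheta$ and the past, and conditionally on the past alone. Both martingales have bounded variance. Therefore

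$$E\Big|\sum w_i(y_i-\vartheta_i)\Big|\le C,\qquad E\Big|\sum w_i(y_i-\mu_i)\Big|\le C.$$

Thus $\sum w_i\vartheta_i\to\infty$ in probability. All the bounds are uniform in $\pi$, so

$$\max_\pi\sum_\vartheta\pi(\vartheta)\mathcal R(\vartheta,\pi)\to0.$$

Fan's (1972) inequality states that if $\Phi(\pi,\pi')$ is continuous in $\pi$ and concave in $\pi'$ on a finite-dimensional simplex, then $\min_\pi\sup_{\pi'}\Phi(\pi,\pi')\le\sup_\pi\Phi(\pi,\pi)$. Apply it to $\Phi(\pi,\pi')=\sum_\vartheta\pi'(\vartheta)\mathcal R(\vartheta,\pi)$. Q.E.D.

Proof of Theorem 4(a): If $\theta\in\Theta_n\setminus\Theta_n'$, then $\|\theta\|_\infty>n^{-1/4}$, and Lemma 2 applies. It remains to treat $\Theta_n'$.

For a given partition, put

$$p_j^f=F(a_j)-F(a_{j-1}),\qquad q_j^f=f(a_{j-1})-f(a_j),\qquad I_a=\sum_j(q_j^f)^2/p_j^f.$$

The ratio $q_j^f/p_j^f$ is the conditional mean of $-f'/f$ on cell $j$. By martingale convergence, $I_a\to I(f)$ along refining rational partitions that generate the Borel sets. We can therefore fix $k$ and $\sigma>0$ such that

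$$\lambda_1<\lambda<\lambda_2,\qquad\lambda_0/\lambda_1<\sigma<\sqrt{I_a}.$$

Let $\tilde W_t=N(\sigma t,1)$. We show that $A_{\tilde W}(\pi)\to0$ uniformly over priors on $\Gamma$. Choose $\lambda'<\sigma\lambda_1$ for which the Gaussian problem is solvable. Write each $\sigma\vartheta$, $\vartheta\in\Gamma$, as $r\lambda'\theta$ with $r\ge1$ and $\theta\in\Theta_n'$.

The Bayes test for the induced prior on $\lambda'\theta$ has a convex acceptance region $\mathcal K$, because the Gaussian mixture likelihood ratio is convex. Its two error probabilities tend to zero uniformly in $\pi$. If $y\in\mathcal K$ and $y+r\lambda'\theta\in\mathcal K$, then $y+\lambda'\theta\in\mathcal K$. Taking $y$ to be the noise vector shows that $\mathcal K$ also has vanishing probability under the mixture of $N(\sigma\vartheta,I_n)$. The Cauchy–Schwarz inequality on $\mathcal K$ and on its complement now gives $A_{\tilde W}(\pi)\to0$.

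On the event $T_\Theta\le t_\alpha$, some $b$ has $U(b)\le t_\alpha+1$ and $S_k(b)\le t_\alpha+1$. By Lemma 1(a), we may restrict attention to $\|b-\beta\|\le Mn^{-1/2}$. For each corresponding $\bar b$, write $e_i=u_i+\varepsilon_i$. Then $|\sum u_i|+\sum u_i^2\le C\sqrt n$.

It follows that $\hat G(\bar b)$ is within $O_p(n^{-1/2})$ of the vector $G^f=(F(a_j),F(a_j+n^{-1/4}))_{j\le J}$. Outside an event of arbitrarily small probability, the minimizing $G$ in $S_k(b)$ is therefore within $Cn^{-1/2}$ of $G^f$. Only a bounded number of non-random pairs $(\bar b,G)$ remain.

Fix one such pair. Then $p_j=p_j^f+O(n^{-1/2})$ and $q_j=q_j^f+O(n^{-1/4})$. Hence the information of (2.2) tends to $I_a>\sigma^2$, and its constant $C_0$ is bounded. Lemmas 6–8 show that $\sum w_i\vartheta_i\to\infty$ in probability under $\prod_iW_{\vartheta_i}$, uniformly over $\vartheta\in\Gamma$.

Choose $\vartheta\in\Gamma$ with $\|\vartheta-\lambda\theta\|\le1$. The true cell probabilities of $z_i$ differ from $W_{\vartheta_i}(j)$ by at most

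$$C\big(n^{-1/2}+|u_i-\vartheta_i|+n^{-1/4}|\vartheta_i|+u_i^2+\vartheta_i^2\big).$$

The squares of these quantities have a bounded sum. The true law of $z$ thus has bounded chi-square divergence from $\prod_iW_{\vartheta_i}$. By the Cauchy–Schwarz inequality, $\sum w_i\vartheta_i\to\infty$ under the true law as well, and so $\lambda\sum w_i\theta_i\to\infty$.

By Lemma 1(b), $\sum w_i(G,\bar b)\xi_i(b)\to\infty$ uniformly over the remaining $b$ and $G$. This is incompatible with $S_k(b)\le t_\alpha+1$, which proves (a). Q.E.D.

Proof of Theorem 4(b) and (c): Let $\tilde W$ be the location channel in (b) and the sign channel in (c). By Lemma 6, its information is $I(f)$ or $4f(0)^2$, respectively. Suppose that the problem is solvable. Then $A_{\tilde W}(\pi)\to0$ uniformly over priors on $\lambda\Theta_n'$.

Choose $\sigma$ with $\sigma^2>I_{\tilde W}$ and $\sigma\lambda<\lambda_0$. Lemma 7 gives $A_W(\pi)\to0$ uniformly for $W_t=N(\sigma t,1)$.

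We use the theorem of Kraft (1955) and Le Cam (1986). For a simple null density $p_0$ and a dominated alternative, it states that the infimum over tests of the size plus the largest type II error equals $\sup_\pi\int\min(p_0,p_\pi)$. The supremum is over finite mixtures $p_\pi$ of the alternatives. This quantity is at most $\sup_\pi A_W(\pi)$, so the Gaussian problem for $\sigma\lambda\Theta_n'$ is solvable.

By Lemma 2, the Gaussian problem for $\sigma\lambda(\Theta_n\setminus\Theta_n')$ is solved by comparing $V(0)$ with a slowly increasing threshold. Combining the two tests contradicts $\sigma\lambda<\lambda_0$. Q.E.D.

### 6.6 Proof of Proposition 1

Assumption 3 holds because the balls $\mathcal H(s,1)$ lie in a common ball $\mathcal H(s_0,L)$. Put $l_n=\log\log n$. If $k\asymp\rho_n(s)^{-d/s}$, then $n\rho_n(s)^2\asymp\sqrt{kl_n}$.

To show that $\lambda_0<\infty$, apply a chi-square test of level $(\log n)^{-2}$ to $\|\Pi Y\|^2$ for each dyadic $h\ge1/n$, using degree $\lceil s_1\rceil$. The total size tends to zero. By (6.1), some projection of rank $k\asymp\rho_n(s)^{-d/s}$ retains half of $\|\theta\|^2$. Its critical value is at most $k+C\sqrt{kl_n}$. The combined test is therefore uniformly consistent for large $\lambda$.

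To show that $\lambda_0>0$, take $M\asymp\sqrt{\log n}$ equally spaced values $s^{(1)},\dots,s^{(M)}$ in $[s_0,s_1]$. For each value, use the bumps of Section 6.4 with $t=C\rho_n(s^{(j)})$ on $k_j$ cubes. Their residual vectors belong to $\Theta_n$. They have the form $B_j\omega$, where $B_j$ has $k_j$ columns and squared operator norm at most $C\sqrt{l_n/k_j}$.

Consequently the Frobenius norms satisfy

$$\|B_j'B_l\|_F^2\le Cl_n\min(k_j,k_l)/\sqrt{k_jk_l}.$$

This bound is $o(1)$ uniformly over $j\ne l$, because the ratio of the larger $k$ to the smaller is then at least $\exp(c\sqrt{\log n})$.

Let $\omega$ and $\tilde\omega$ be independent vectors of fair signs. Comparison with normal vectors gives

$$E\exp(\omega'B\tilde\omega)\le\det(I-B'B)^{-1/2}\le\exp\|B\|_F^2$$

whenever the squared operator norm of $B$ is at most $1/2$. Mix uniformly over $j$ and $\omega$. The second moment of the Gaussian likelihood ratio is then at most

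$$M^{-2}\sum_{j,l}\exp\big(\lambda^4\|B_j'B_l\|_F^2\big)\le1+o(1)+M^{-1}(\log n)^{C\lambda^4}.$$

This tends to 1 for all sufficiently small $\lambda$, so $\lambda_0>0$. Q.E.D.
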